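\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\FIXED}{\mathrm{FIXED}}
\newcommand{\TEST}{\mathrm{TEST}}
\newcommand{\Pack}{\texttt{Pack}}
\newcommand{\Quote}{\texttt{Quote}}
\newcommand{\Sell}{\texttt{Sell}}
\newcommand{\Screen}{\texttt{Screen}}

\begin{document}

\title{Universally Truthful Auctions for Signal Quality\\
and Other Ordered Service Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hoefer and Kesselheim turned any algorithm for unweighted packing into a
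universally truthful auction for bidders who either win or lose. We extend
this reduction to multi-parameter bidders. Each of $n$ bidders has an
arbitrary private monotone valuation over $D$ publicly ordered service
levels, feasibility is downward closed, and a level can be delivered exactly.
From any algorithm that serves a $\psi$-fraction of the maximum number of
bidders at prescribed levels, we obtain a universally truthful
$O(\log^2 n/\psi)$-approximation of social welfare. The factor does not depend
on $D$, and the reduction takes time polynomial in $n$ and $\log D$.
For wireless links that value their SINR, with unrestricted power control,
positive noise and SINR targets of at least $1$, we improve the factor to
$O(\log n)$ in every metric space and for any number of channels. Finally,
we show that black-box clock auctions with polynomially many calls must lose
$\Omega(\log^2 n/\log\log n)$ if the packing algorithm may remember its
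earlier calls, which our reduction permits.
\end{abstract}

\section{Introduction}

The worth of a wireless channel depends on how clean it is. A higher
signal-to-interference-plus-noise ratio (SINR) supports a higher data rate,
and only the user knows what each rate is worth to her. A seller of secondary
spectrum must therefore decide who transmits and also how well.

Hoefer and Kesselheim~\cite{HK13} gave a general mechanism for the first
decision. They draw a price with the help of a sample, collect the bidders who
accept it, and pass them to an arbitrary algorithm that maximizes the
\emph{number} of winners. This algorithm never sees a bid and need not be
monotone. The mechanism is universally truthful and loses a factor of
$O(\log n)$. It is restricted to bidders with one private number, and its
authors leave valuations that vary with interference as future work.

We ask whether such a reduction needs binary outcomes at all. \emph{Is it
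enough that the seller knows how each bidder ranks her outcomes, even if he
knows nothing about their values?} The direct extensions fail. If each bidder
names the lowest quality that she would buy at the posted price, winners
receive the bare minimum and gain by exaggerating. If the seller guesses a
quality for each bidder, he loses a factor equal to the number of qualities,
which may be exponential.

\paragraph{Our Contribution}
We show that a public ranking is enough, provided that feasibility is downward
closed and the seller can deliver exactly the level that he sells. Valuations
are arbitrary nondecreasing functions on $D$ levels. Our mechanisms run in
time polynomial in $n$ and $\log D$.

First, we treat links in an arbitrary metric space with any number of
channels, unrestricted power control, positive noise and SINR targets of at
least $1$. We obtain a universally truthful $O(\log n)$-approximation
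(Theorems~\ref{thm:truth} and~\ref{thm:sinr}). In this model, the
multi-parameter problem of~\cite{HK13} thus admits the guarantee that was
shown there for one parameter. The factor also matches Kesselheim's algorithm
for flexible data rates~\cite{K12}, which ignores incentives.

Second, we give a black-box reduction for all downward-closed constraints. Any
$\psi$-approximation for the unweighted problem with prescribed levels yields
a universally truthful mechanism with factor $O(\log^2 n/\psi)$, whatever the
number of levels (Theorem~\ref{thm:general}).

Third, we show that the second logarithm is nearly necessary for reductions of
this type. Every black-box clock auction with at most $\exp(n^{1/4})$ calls
loses $\Omega(\log^2 n/\log\log n)$ with some constant-factor packing
algorithm that keeps state between calls (Theorem~\ref{thm:lower}). In the
same model, $O(\log n)$ is achievable for $D=1$. This lower bound does not
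cover all truthful mechanisms, nor does it cover stateless packing algorithms.

Our auction holds the price fixed and lets quality descend. The difficulty is
to choose the levels to offer without consulting the bidders. Using only the
packing algorithm, we compute offers with two properties. No feasible
allocation exceeds them for many bidders, so few bidders of the optimum
decline. And every majority of the bidders contains a large group whose offers
can be honored together. Each round therefore finds a large set of winners or
halves the set of bidders at little cost.

\paragraph{Related Work}
The random price is taken from~\cite{HK13}, which builds on Dobzinski et
al.~\cite{DNS12}. The classic general techniques for multi-parameter packing
need a linear relaxation~\cite{LS11} or an FPTAS~\cite{DR14} and give
truthfulness in expectation. The former was applied to bundles of channels
in~\cite{HKV11}. Multi-unit auctions are a special case of our model and have
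a universally truthful approximation scheme~\cite{V12}. Limits of black-box
reductions for single-parameter bidders appear in~\cite{CIL12,S17}. We know of
no earlier universally truthful black-box reduction for ordered levels with a
polylogarithmic loss independent of their number.

Clock auctions~\cite{MS20} are obviously strategyproof~\cite{L17}. For binary
outcomes, Babaioff et al.~\cite{BLP09} and Christodoulou et al.~\cite{CGS22}
protect a provisional winning set while the other bidders face worse terms. We
use this device as well. Afshinmehr et al.~\cite{A26} recently proved that
$\Theta(\log n/\log\log n)$ is the optimal factor of randomized clock auctions
for binary outcomes when computation is unrestricted. Gkatzelis et
al.~\cite{GMR17} extend deferred-acceptance auctions to several service
levels, with guarantees for specific constraints such as polymatroids. Ron and
Schoepflin~\cite{RS25} obtain constant factors in multi-unit auctions for
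single-minded bidders and for decreasing marginal values.

Our offers are in the spirit of maximal and stable lotteries in social
choice~\cite{F84,CJMW19}. We compute them by multiplicative
weights~\cite{LW94} with weighted medians, as in noisy binary
search~\cite{EKS16}. For the SINR model we use two results of
Kesselheim~\cite{K12}, together with the sample-and-greedy argument of Korula
and P\'al~\cite{KP09}, which G\"obel et al.~\cite{G14} adapted to independent
sets and interference.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:sinr} develops the
mechanism for SINR targets, and Section~\ref{sec:general} treats general
constraints. Applications follow in Section~\ref{sec:app} and open problems in
Section~\ref{sec:conclusion}. The lower bound is proved in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Network Model}
There are $k$ channels and $n\ge2$ bidders. Each bidder is a sender--receiver
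pair at public positions in a metric space. Let $d_{ji}>0$ be the distance
from sender $j$ to receiver $i$, let $\alpha$ be the constant path-loss
exponent, and let $N>0$ be the noise. If a set $S$ shares a channel with powers
$\sigma$, then $i\in S$ has SINR
\[
\frac{\sigma_i/d_{ii}^\alpha}
     {N+\sum_{j\in S\setminus\{i\}}\sigma_j/d_{ji}^\alpha}\enspace.
\]
The \emph{levels} $1,\dots,D$ stand for SINR targets
$1\le\beta_1<\dots<\beta_D$, and level $0$ means no service. The list may be
implicit, for example all numbers with a given number of bits. An allocation
$y\in\{0,\dots,D\}^n$ is \emph{feasible} if each bidder with $y_i\ge1$ can be
given one channel and a power such that all targets $\beta_{y_i}$ are reached.
The family $\F$ of feasible allocations is \emph{downward closed}: $z\le y$
and $y\in\F$ imply $z\in\F$.

Targets can be met exactly, by a standard argument~\cite{FM93}. On one channel
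the constraints read $\sigma\ge C\sigma+u$ with a matrix $C\ge0$ and a vector
$u>0$. If they have a solution, then $C$ has spectral radius below $1$, and
$(I-C)^{-1}u=\sum_{j\ge0}C^ju$ satisfies them with equality. It is also their
coordinatewise smallest solution. We always assign these powers.

\paragraph{Packing Routines}
A \emph{query} $(M,q)$ consists of a set $M$ of bidders and a level $q_i\ge1$
for each $i\in M$. A set $S\subseteq M$ is \emph{$q$-feasible} if the
allocation $q|_S$, which equals $q$ on $S$ and $0$ elsewhere, lies in $\F$.
Let $\opt(M,q)$ be the largest size of such a set. A \emph{packing routine}
\Pack{} answers each query with a $q$-feasible set. It is a
\emph{$\psi$-approximation}, for $0<\psi\le1$, if the answer always has size at
least $\psi\cdot\opt(M,q)$. We allow \Pack{} to have \emph{memory}, that is,
its answer may depend on earlier queries. Logarithms are to base $2$.

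\paragraph{Mechanism Design}
Bidder $i$ has a private nondecreasing valuation
$v_i\colon\{0,\dots,D\}\to\mathbb{R}_{\ge0}$ with $v_i(0)=0$, accessed by
value queries. Her utility is value minus payment. The optimal welfare is
$\OPT=\max_{y\in\F}\sum_iv_i(y_i)$. A mechanism is \emph{universally truthful}
if honest reporting is a dominant strategy for every outcome of its coins.

An \emph{offer} is a pair $(\ell,p)$ of a level and a price. An honest bidder
accepts it if and only if $v_i(\ell)\ge p$. A bidder who declines or is
\emph{dismissed} leaves for good, receives nothing and pays nothing. For a
price $p>0$, let $m_i\ge1$ be the lowest level with $v_i(m_i)\ge p$, and let
$m_i=\infty$ if there is none. We write
\[
\nu(M,p)=\opt\bigl(\{i\in M: m_i<\infty\},m\bigr)
\]
for the largest number of bidders in $M$ that can simultaneously obtain value
at least $p$.

\section{Universally Truthful Auctions for SINR Targets}
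\label{sec:sinr}

Algorithm~\ref{alg:main} shows the mechanism. It draws a price as
in~\cite{HK13} and then calls two procedures. \Screen{} uses the geometry to
thin out the bidders and gives each survivor a \emph{cap} on her level.
\Sell{} lowers these caps until it has found the winners. We first describe
\Sell{}, which uses only \Pack{} and the fact that $\F$ is downward closed.

\begin{algorithm}[ht]
\caption{Auction for ordered levels}\label{alg:main}
For each $i$, find the highest level $\bar\ell_i$ that she can receive alone,
by binary search with \Pack{} on $\{i\}$; write $h_i=v_i(\bar\ell_i)$\;
With probability $1/2$, run a second-price auction on the values $h_i$, give
its winner $i$ the level $\bar\ell_i$, and stop\;
Put each bidder into $\STAT$ or $\FIXED$ by an independent fair coin\;
Dismiss $\STAT$ and ask for $h'=\max_{i\in\STAT}h_i$; stop if $\STAT$ is empty
or $h'=0$\;
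Draw $X$ uniformly from $\{0,\dots,\lceil\log n\rceil\}$ and set
$p:=2^{-X}h'$\;
$(A,c):=\Screen(\FIXED,p)$\label{line:screen}\;
Run $\Sell(A,c,p)$\label{line:sell}\;
\end{algorithm}

The offers come from the procedure \Quote{} in Algorithm~\ref{alg:quote},
which does not communicate with the bidders. It runs a binary search for all
bidders at once. The search of a bidder moves up when \Pack{} serves her in a
large set and down otherwise. Since the other bidders move as well, this
feedback can be inconsistent, so we discount levels instead of discarding
them. A \emph{weighted median} is a level $q$ such that the levels
$\ell\le q$ and the levels $\ell\ge q$ each carry at least half of the weight.

\begin{algorithm}[ht]
\caption{$\Quote(A,c,\kappa)$ for caps $c\in\{1,\dots,D\}^A$ and an integer
$\kappa\ge1$}\label{alg:quote}
$T:=13\lceil\log(2D)\rceil$; $\omega_i(\ell):=1$ for all $i\in A$ and
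$1\le\ell\le c_i$\;
\For{$x=1,\dots,T$}{
  Let $q^x_i$ be a weighted median of $\omega_i$ for each $i\in A$, and set
  $U_x:=A$\;
  \While{$S:=\Pack(U_x,q^x)$ has at least $\kappa$ elements}{
    record $(S,x)$ and set $U_x:=U_x\setminus S$\;
  }
  For $i\in A\setminus U_x$, halve $\omega_i(\ell)$ for all $\ell\le q^x_i$\;
  For $i\in U_x$, halve $\omega_i(\ell)$ for all $\ell\ge q^x_i$\;
}
Let $Y_i(\ell)$ be the number of $x$ with $i\notin U_x$ and $q^x_i\ge\ell$\;
Let $t_i$ be the largest $\ell\ge1$ with $Y_i(\ell)\ge T/6$, or $0$ if there
is none\;
Let $\calS$ list the set $\{i\in S:1\le t_i\le q^x_i\}$ for each recorded
$(S,x)$\;
\Return $(t,\calS)$\;
\end{algorithm}

\begin{lemma}\label{lem:quote}
\Quote{} returns levels $t\le c$ and a list $\calS$ of $t$-feasible sets with
the following properties.
\begin{enumerate}
\item[(a)] For every nonempty $B\subseteq\{i\in A:t_i\ge1\}$, some
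$S\in\calS$ has $|S\cap B|\ge\kappa|B|/(6|A|)$.
\item[(b)] If \Pack{} is a $\psi$-approximation, then for every $y\in\F$ at
most $6(\kappa-1)/\psi$ bidders $i\in A$ have $t_i<y_i\le c_i$.
\end{enumerate}
It makes at most $T(|A|+1)$ calls and otherwise takes time polynomial in $n$
and $\log D$.
\end{lemma}

\begin{proof}
We have $t\le c$ because $q^x\le c$ for all $x$. The sets in $\calS$ are
$t$-feasible because $\F$ is downward closed. Each $\omega_i$ is a step
function with at most $T+1$ pieces, and so is each $Y_i$. This gives the
running time.

The sets recorded in one iteration are disjoint and have size at least
$\kappa$. This bounds the number of calls and shows that $\calS$ has at most
$T|A|/\kappa$ entries. Each $i\in B$ lies in $Y_i(t_i)\ge T/6$ of them.
Averaging gives~(a).

For (b), let $Z_i(\ell)$ be the number of $x$ with $i\in U_x$ and
$q^x_i\le\ell$. Level $\ell$ ends with weight $2^{-Y_i(\ell)-Z_i(\ell)}$. By
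the choice of the median, each iteration multiplies the total weight of
bidder $i$ by at most $3/4$. Hence $2^{-Y_i(\ell)-Z_i(\ell)}\le D(3/4)^T$, and
\[
Y_i(\ell)+Z_i(\ell)\;\ge\;T\log\tfrac43-\log D
\;\ge\;\left(\log\tfrac43-\tfrac1{13}\right)T\;\ge\;\frac T3
\qquad\text{for all }1\le\ell\le c_i\enspace.
\]
If $t_i<y_i\le c_i$, then $Y_i(y_i)<T/6$ and therefore $Z_i(y_i)>T/6$. Such a
bidder lies in more than $T/6$ of the $T$ sets $\{i\in U_x:q^x_i\le y_i\}$.
The $x$th of these sets is $q^x$-feasible, and the last call of iteration $x$
returned at most $\kappa-1$ bidders. So each set has size at most
$(\kappa-1)/\psi$. Double counting gives~(b).
\end{proof}

Algorithm~\ref{alg:sell} makes these offers. If a majority accepts, we call
the round a \emph{success}. By Lemma~\ref{lem:quote}(a) we can then set aside
$\lceil\kappa/12\rceil$ provisional winners, and we continue with a doubled
target. Otherwise the round is a \emph{failure}, and $A$ shrinks by at least
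half.

\begin{algorithm}[ht]
\caption{$\Sell(A,c,p)$}\label{alg:sell}
$W:=\emptyset$; $\kappa:=1$\;
\While{$A\ne\emptyset$}{
  $(t,\calS):=\Quote(A,c,\kappa)$\;
  Offer $(t_i,p)$ to each $i\in A$ with $t_i\ge1$, and dismiss the rest of
  $A$\;
  Let $B$ be the set of those who accept, and set $c_i:=t_i$ for $i\in B$\;
  \eIf{$|B|>|A|/2$}{
    dismiss $W$ and choose $S\in\calS$ with $|S\cap B|\ge\kappa/12$\;
    let $W$ consist of $\lceil\kappa/12\rceil$ bidders of $S\cap B$\;
    $A:=B\setminus W$; $\kappa:=2\kappa$\;
  }{
    $A:=B$\;
  }
}
Each $i\in W$ receives level $c_i$ and pays $p$\;
\end{algorithm}

It remains to specify \Pack{} and \Screen{} for the SINR model. A
\emph{request} is a pair $e=(i,\ell)$ with $\ell\ge1$. Its sensitivity is
$a_e=\beta_\ell d_{ii}^\alpha$. Let $\prec$ order requests by increasing
sensitivity, with ties broken by bidder index. For a request $f$ of a bidder
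$j\ne i$ with $f\prec e$, put
\[
w(f,e)=\min\left\{1,\;\frac{a_fa_e}{d_{ji}^\alpha d_{ij}^\alpha}
 +\frac{a_f}{d_{ji}^\alpha}+\frac{a_f}{d_{ij}^\alpha}\right\}\enspace.
\]
In all other cases let $w(f,e)=0$. Write $w(X,e)=\sum_{f\in X}w(f,e)$, and
note that $w(X,(i,\ell))$ is nondecreasing in $\ell$.

Let $R$ be a set of requests of distinct bidders. A subset is
\emph{admissible} if its targets can be reached on a single channel.
Kesselheim~\cite[Theorem~1 and Lemma~3]{K12} proved that there are constants
$\tau,\gamma_1,\gamma_2>0$, depending only on $\alpha$, for which the
following holds in every metric space when all targets are at least $1$.
\begin{enumerate}
\item[(K1)] If $X\subseteq R$ and $w(X,e)\le\tau$ for all $e\in X$, then $X$
is admissible.
\item[(K2)] Every admissible $L\subseteq R$ has a subset $L'$ with
$|L'|\ge\gamma_1|L|$ and $\sum_{e\in L'}w(f,e)\le\gamma_2$ for all $f\in R$.
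\end{enumerate}
We need versions for $k$ channels. Let $\theta=k\tau$ and
$\rho=\lceil\gamma_2/(\gamma_1\tau)\rceil$.

\begin{lemma}\label{lem:geometry}
Let $X\subseteq R$, and let $g$ be a positive integer.
\begin{enumerate}
\item[(a)] If $w(X,e)\le g\theta$ for all $e\in X$, then $X$ has a feasible
subset of size at least $|X|/g$.
\item[(b)] In a feasible subset of $R$, at most $\rho|X|/g$ requests $e$ have
$w(X,e)>g\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), distribute $X$ in the order $\prec$ over $gk$ classes. Put each
request into the class from which it receives the least weight. This weight is
at most $\tau$, and later requests add nothing to it. By (K1) all classes are
admissible, and we keep the $k$ largest.

For (b), let $B$ be the set of these requests. It is feasible, so it has an
admissible subset of size at least $|B|/k$. By (K2) we obtain $L'\subseteq B$
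with $|L'|\ge\gamma_1|B|/k$ and
$gk\tau|L'|\le\sum_{e\in L'}w(X,e)\le\gamma_2|X|$. Thus $|B|\le\rho|X|/g$.
\end{proof}

The \emph{greedy algorithm} scans $R$ in the order $\prec$ and adds $e$ to its
set $G$ if $w(G,e)\le\theta$. By Lemma~\ref{lem:geometry} with $g=1$, the
result is feasible, and every feasible set has at most $\rho|G|$ requests
outside $G$. We use this algorithm as \Pack{}, with $\psi=1/(\rho+1)$.
Algorithm~\ref{alg:screen} also runs it on a second sample. It then offers
each remaining bidder the highest level at which she would have passed the
greedy test.

\begin{algorithm}[ht]
\caption{$\Screen(M,p)$}\label{alg:screen}
Put each $i\in M$ into $\TEST$ by an independent fair coin\;
Dismiss $\TEST$ and ask its members for $m_i$\;
Let $G$ be the greedy solution for $\{(i,m_i):i\in\TEST,\ m_i<\infty\}$\;
\ForEach{$i\in M\setminus\TEST$}{
  offer $(c_i,p)$, where $c_i$ is the largest $\ell$ with
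  $w(G,(i,\ell))\le\theta$; dismiss $i$ if there is no such level\;
}
\Return the set $A$ of those who accept, and their caps $c$\;
\end{algorithm}

We first show truthfulness and then bound the welfare.

\begin{theorem}\label{thm:truth}
Algorithm~\ref{alg:main} is universally truthful, gives honest bidders
nonnegative utility, and computes a feasible allocation in time polynomial in
$n$, $k$ and $\log D$.
\end{theorem}

\begin{proof}
Fix all coins and the reports of all bidders except $i$.

\textbf{Case 1: The second-price auction is run.} The level $\bar\ell_i$ does
not depend on any report. So $i$ faces a single-item auction in which her
value is $h_i$.

\textbf{Case 2: $i$ is in $\STAT$ or $\TEST$.} Her utility is $0$ under every
report.

\textbf{Case 3: Otherwise.} All offers to $i$ have the same price $p$, their
levels never increase, and she ends with her last accepted offer or with
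nothing. Honest answers thus yield nonnegative utility. Consider the first
offer $(\ell,p)$ at which a lie changes her answer. If $v_i(\ell)\ge p$, the
lie makes her leave with utility $0$. If $v_i(\ell)<p$, she can afterwards
only lose or pay $p$ for a level of value below $p$. In both cases the lie
yields utility at most $0$.

Feasibility follows from Lemma~\ref{lem:quote}, since the caps of the bidders
in $W$ do not change after $W$ is chosen. \Sell{} has $O(\log n)$ failures. It
also has $O(\log n)$ successes, because a success requires $\kappa\le12n$. The
levels $m_i$ and $c_i$ in \Screen{} are found by binary search. Channels are
assigned as in the call of \Pack{} that produced the winners.
\end{proof}

\begin{theorem}\label{thm:sinr}
In the SINR model of Section~\ref{sec:prelim}, Algorithm~\ref{alg:main} has
expected welfare $\Omega(\OPT/\log n)$. The hidden constant depends only on
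$\alpha$.
\end{theorem}

The proof consists of three lemmas. The first bounds the loss in \Sell{} in
terms of the number of participants per winner.

\begin{lemma}\label{lem:sell}
Let \Pack{} be a $\psi$-approximation. Suppose that $\nu(A,p)\ge1$ and that
every $i\in A$ with $m_i<\infty$ has $m_i\le c_i$. Then $\Sell(A,c,p)$ has
$s\ge1$ winners, and
\[
\nu(A,p)\;\le\;\frac{160}{\psi}\cdot s\cdot\log\frac{4|A|}{s}\enspace.
\]
\end{lemma}

\begin{proof}
Let $a$ be the initial size of $A$, and let $O\subseteq A$ be an $m$-feasible
set of size $\nu(A,p)$. Every member of $O$ is eventually removed from $A$. As
long as she is in $A$, she satisfies $m_i\le c_i$, since she has accepted
every new cap. She is removed either by entering $W$ or because $t_i<m_i$. By
Lemma~\ref{lem:quote}(b) for $y=m|_O$, the latter happens to at most
$6(\kappa-1)/\psi$ members of $O$ per round.

In particular, failures with $\kappa=1$ remove no member of $O$. So there is
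at least one success. If $\bar\kappa$ is the final value of $\kappa$, then
$s=\lceil\bar\kappa/24\rceil$.

The successes have $\kappa=1,2,4,\dots,\bar\kappa/2$, and each removes at most
$7\kappa/\psi$ members of $O$. Together they remove at most
$7\bar\kappa/\psi\le168s/\psi$. Each failure removes at most
$6\bar\kappa/\psi\le144s/\psi$. After $\lceil\log(a/s)\rceil$ failures, at most
$s$ bidders remain in $A$. Therefore
\[
|O|\;\le\;\frac s\psi\left(168+144\left(\log\frac as+1\right)+1\right)
\;\le\;\frac{160\,s}{\psi}\log\frac{4a}{s}\enspace.\qedhere
\]
\end{proof}

The second lemma shows that screening removes this logarithm.

\begin{lemma}\label{lem:screen}
For all $M$ and $p>0$, $\Screen(M,p)$ followed by \Sell{} has
$\Omega(\nu(M,p))$ winners in expectation.
\end{lemma}

\begin{proof}
Let $R=\{(i,m_i):i\in M,\ m_i<\infty\}$, and identify these requests with
their bidders. Call $e\in R$ a \emph{candidate} if $w(G,e)\le\theta$. The
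candidates in $\TEST$ form $G$. Since $w(G,(i,\ell))$ is nondecreasing in
$\ell$, the candidates outside $\TEST$ form $A$. Call $e$ \emph{crowded} if
$w(A,e)>2\rho\theta$.

Reveal the coins in the order $\prec$. Whether $e$ is a candidate and whether
it is crowded are determined by the coins of earlier requests. The coin of a
candidate then sends it to $G$ or $A$ with equal probability. Hence $G$ and
$A$ have the same expected size $\mu$ and the same expected number of crowded
members.

By Lemma~\ref{lem:geometry}(b), a feasible subset of $R$ contains at most
$\rho|G|$ requests that are not candidates. Thus
$\nu(M,p)\le|A|+|G|+\rho|G|$, which gives
\[
\mu\ge\frac{\nu(M,p)}{\rho+2}\enspace.
\]
Next, apply Lemma~\ref{lem:geometry}(b) to the feasible set $G$, with $X=A$
and $g=2\rho$. At most $|A|/2$ members of $G$ are crowded. So $A$ has at least
$\mu/2$ uncrowded members in expectation. Applying
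Lemma~\ref{lem:geometry}(a) to them yields $\Ex{\nu(A,p)}\ge\mu/(4\rho)$.

Let $s$ be the number of winners. As $\log(4z)\le3\sqrt z$ for $z\ge1$,
Lemma~\ref{lem:sell} gives $\nu(A,p)\le480(\rho+1)\sqrt{s|A|}$. This also
holds if $\nu(A,p)=0$. By the Cauchy--Schwarz inequality,
\[
\frac{\mu}{4\rho}\;\le\;480(\rho+1)\sqrt{\Ex{s}\cdot\mu}\enspace.
\]
Hence $\Ex s=\Omega(\mu)=\Omega(\nu(M,p))$.
\end{proof}

The last lemma is the random-price argument of~\cite{HK13}.

\begin{lemma}\label{lem:price}
Let \Pack{} be a $\psi$-approximation, and let $\lambda\ge1$. Suppose that for
every set $\FIXED$ and every $p>0$, Lines~\ref{line:screen}
and~\ref{line:sell} produce at least $\nu(\FIXED,p)/\lambda$ winners in
expectation. Then the expected welfare is at least
$\OPT/(8\lambda(\lceil\log n\rceil+1))$.
\end{lemma}

\begin{proof}
A $\psi$-approximation is exact on single bidders, so the levels $\bar\ell_i$
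are computed correctly. Let $i^*$ attain $h=\max_ih_i$. Let $y^*$ be optimal
and $v_i^*=v_i(y^*_i)$. Downward closure gives $v_i^*\le h$, and we may assume
$h>0$. The second-price auction contributes $h/2$ to the expected welfare.

Put $H=\lceil\log n\rceil$ and $p_x=2^{-x}h$ for $0\le x\le H$. If
$v_i^*\ge p_H$, the largest of these prices not exceeding $v_i^*$ is at least
$v_i^*/2$. Summing a geometric series, we get for every $i$
\[
\sum_{x:\,p_x\le v_i^*}p_x\;\ge\;v_i^*-p_H\;\ge\;v_i^*-h/n\enspace.
\]
With probability $1/4$, the second-price auction is not run and
$i^*\in\STAT$. Given this event, $p$ is uniform on $p_0,\dots,p_H$, and each
other bidder is in $\FIXED$ with probability $1/2$, independently of $p$.
Moreover, $\nu(\FIXED,p)\ge|\{i\in\FIXED:v_i^*\ge p\}|$, and every winner has
value at least $p$. So the expected welfare is at least
\[
\frac h2+\frac1{8\lambda(H+1)}\sum_{i\ne i^*}\left(v_i^*-\frac hn\right)
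\;\ge\;\frac h2+\frac{\OPT-2h}{8\lambda(H+1)}
\;\ge\;\frac{\OPT}{8\lambda(H+1)}\enspace.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sinr}]
By Lemma~\ref{lem:screen}, we can apply Lemma~\ref{lem:price} with
$\lambda=O(1)$.
\end{proof}

\section{General Technique for Ordered Service Levels}
\label{sec:general}

Now let $\F\subseteq\{0,\dots,D\}^n$ be any nonempty downward-closed family,
accessible only through a packing routine. As before, a bidder who is
allocated level $\ell$ obtains exactly the value $v_i(\ell)$. We omit the
screening step: Line~\ref{line:screen} of Algorithm~\ref{alg:main} now sets
$A:=\FIXED$ and $c_i:=D$ for all $i$.

\begin{theorem}\label{thm:general}
For every downward-closed $\F$ and every packing routine, this mechanism is
feasible and universally truthful for nondecreasing valuations. It makes
$O(n\log n\log(2D))$ calls and otherwise takes time polynomial in $n$ and
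$\log D$. If the routine is a $\psi$-approximation, then the expected welfare
is
\[
\Omega\left(\frac{\psi}{\log^2n}\right)\cdot\OPT\enspace.
\]
\end{theorem}

\begin{proof}
Without \Screen{}, the proof of Theorem~\ref{thm:truth} uses neither the
geometry nor a guarantee for \Pack{}. If there is no guarantee, the binary
search still ends with a level $\bar\ell_i$ that is $0$ or was confirmed by
\Pack{}. The number of calls follows from Lemma~\ref{lem:quote}, as there are
$O(\log n)$ rounds. Lemmas~\ref{lem:sell} and~\ref{lem:price} also hold for
every downward-closed $\F$. By the former, we can apply the latter with
$\lambda=160\log(4n)/\psi$.
\end{proof}

The mechanism does not need to know $\psi$. Each bidder reports a single
number or answers $O(\log n)$ yes-or-no questions, however large $D$ is.

To state the lower bound, we describe the class of such mechanisms. A
deterministic \emph{clock auction} may call \Pack{}, make offers and dismiss
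bidders, in any adaptive order. Successive offers to a bidder have
nonincreasing levels and nondecreasing prices. Bidders who have left reveal
their valuations. In the end, each remaining bidder gets her last accepted
offer or nothing. The auction is \emph{black-box} if it learns about $\F$ only
through \Pack{} and is feasible for every downward-closed $\F$ and every
$\psi$-approximation. A randomized auction is a distribution over
deterministic ones. Our general mechanism and that of~\cite{HK13} are of this
form once the second-price step is run as an English auction. Both tolerate
routines with memory.

\begin{theorem}\label{thm:lower}
Let $\psi=1/34$. For all large $n$ there is $D=O(\log^2n)$ with the following
property. For every randomized black-box clock auction that makes at most
$\exp(n^{1/4})$ calls, there are a downward-closed family, nondecreasing
valuations with $\OPT>0$, and a $\psi$-approximation with memory for which the
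expected welfare is
\[
O\left(\frac{\log\log n}{\log^2n}\right)\cdot\OPT\enspace.
\]
\end{theorem}

The proof is in the appendix. In the hard instance, a bidder has one of about
$\log n/\log\log n$ values and, for each value, one of about $\log n$ minimum
levels. All combinations contribute equally to the optimum, but a clock
auction must in effect bet on one combination per bidder.

\section{Applications and Results}
\label{sec:app}

We list some further consequences of Theorem~\ref{thm:general}.

\paragraph{Bounded Powers}
Suppose that all powers are limited by a common maximum. Exact delivery
remains possible, because the powers of Section~\ref{sec:prelim} are the
smallest ones that reach the targets. For targets of at least $1$ there is a
constant-factor packing routine for one channel~\cite[Theorem~9]{K12}.
Filling the channels one after another loses only a constant
factor~\cite[Theorem~5]{HK13}. We obtain a universally truthful
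$O(\log^2n)$-approximation.

\paragraph{Multi-Hop Rates}
Let each bidder operate a network with a public source and destination, and
let her level be an end-to-end rate that the seller can enforce. Any
$\psi$-approximation for routing as many networks as possible at prescribed
rates gives a universally truthful $O(\log^2n/\psi)$-approximation. The values
of rates need not be concave.

\paragraph{Delivery Times}
Consider jobs on several machines with public integer release and processing
times. The owner of a job has a private nonincreasing value for the time at
which the result is handed over, and the seller may hold a result back.
Earlier times are higher levels. The packing problem is to meet as many
deadlines as possible, which has a constant-factor
approximation~\cite{BGNS01}. This gives a universally truthful
$O(\log^2n)$-approximation, even for an exponentially long time horizon.

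\section{Conclusion}
\label{sec:conclusion}

An algorithm that only counts satisfied requests suffices to sell graded
service truthfully, as long as the grades are publicly ordered and the seller
can lower them at will. The loss does not depend on the number of grades.

It remains open whether Theorem~\ref{thm:general} can be improved to
$O(\log n/\psi)$ for routines without memory, or by mechanisms other than
clock auctions. In the SINR model, our results do not cover fixed transmission
powers. There a bidder may receive a better signal than she bought, which
gives her a new reason to lie.

\appendix
\section{Appendix}
\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with an observation. The allocation of a black-box auction is zero or
is dominated by $q|_S$ for some query $(M,q)$ with answer $S$. Indeed, let
$\F'\subseteq\F$ be the downward closure of these vectors and $0$. The answers
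received are also feasible and $\psi$-approximate for $\F'$. So the same run
occurs for $\F'$ with a suitable routine, and its outcome must lie in $\F'$.

We construct a random instance and bound the expected welfare of every
deterministic auction. Let
\[
L=\left\lfloor\frac{\log n}4\right\rfloor-1,\quad K=L^2,\quad
J=\left\lfloor\frac{\log n}{4\log K}\right\rfloor,\quad
\varepsilon=2^{-L-1},\quad u=\frac{\varepsilon n}{4J},\quad
b=\lceil n^{1/3}\rceil\enspace,
\]
and let $Q=\lfloor\exp(n^{1/4})\rfloor$. Then $\varepsilon\ge n^{-1/4}$ and
$K^J\le n^{1/4}$. For large $n$ we have $JL\le K$ and $uK^{-J}\ge b$.

\textbf{The instance.} The nonzero levels are the pairs $(j,r)$ with
$1\le j\le J$ and $0\le r\le L$, in lexicographic order. We call $j$ the
\emph{class} of the level. Bidders are independent. For $r\ge1$, a bidder has
\emph{type} $(j,r)$ with probability $\varepsilon2^rK^{-j}$. She then has value
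$K^j$ for all levels from $(j,r)$ upwards and value $0$ for lower levels.
These probabilities sum to less than $1$. With the remaining probability her
valuation is zero.

Independently of the types, draw vectors $y^1,\dots,y^Q$. All their
coordinates are independent. Each equals $(j,r)$ with probability
$2^{-r}/(4J)$ and equals $0$ with the remaining probability, which is at least
$1/2$. Put $C_j=\lceil uLK^{-j}\rceil\le2uLK^{-j}$. For a vector $y$, let
$\HH(y)$ consist of the allocations $z\le y$ that, for each $j$, serve at most
$C_j$ bidders $i$ with $y_i$ in class $j$. Let $\HH_0$ consist of all
allocations that serve at most $b$ bidders. These families are downward
closed, and we set
\[
\F=\HH_0\cup\HH(y^1)\cup\dots\cup\HH(y^Q)\enspace.
\]

The number of bidders $i$ whose type lies in class $j$ and equals $y^1_i$ is
binomial with mean $uLK^{-j}\ge b$. With probability $1-o(1)$, all $J$ of these
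numbers are at least half their means. Serving up to $C_j$ such bidders for
each $j$ is feasible. So for large $n$,
\begin{equation}\label{eq:opt}
\Ex{\OPT}\ge JLu/3\enspace.
\end{equation}

\textbf{The routine.} On the $g$th query $(M,q)$, the routine \emph{exposes}
each coordinate $i\in M$ of $y^g$ that equals $q_i$ or has the form $(j,0)$.
Let $\hat y^g$ agree with $y^g$ on the exposed coordinates and be $0$
elsewhere. The \emph{ideal answer} is a largest set that is $q$-feasible in
\[
\HH_0\cup\HH(\hat y^1)\cup\dots\cup\HH(\hat y^g)\subseteq\F\enspace,
\]
with ties broken by a fixed rule. The routine returns this answer if its size
is at least $\opt(M,q)/34$. Otherwise, and after $Q$ calls, it returns an
optimal set. Thus it is always a $\psi$-approximation.

We analyze the \emph{ideal run}, in which all answers are ideal. If its
transcript cannot arise from any $\psi$-approximation, we let the auction
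halt. We first show that the ideal run almost always equals the real one.

Condition on the types and on $\hat y^1,\dots,\hat y^{g-1}$. This determines
the $g$th query $(M,q)$. For a vector $y$, let $n_j(y)$ count the bidders
$i\in M$ for which $y_i$ lies in class $j$ and $y_i\ge q_i$. The optimum of the
query within $\HH(y)$ is $\sum_j\min\{C_j,n_j(y)\}$.

Let $\tilde y^f$ be $y^f$ with the coordinates exposed before call $g$ set to
$0$. Its coordinates are conditionally independent. Each takes any given
nonzero level with at most twice the original probability, because a
coordinate stays unexposed with probability at least $1/2$. Among the levels of
class $j$ that are at least $q_i$, the lowest one carries at least half of the
original probability. This level is $q_i$ or $(j,0)$, so it is exposed in
$y^g$. With $\mu_j=\Ex{n_j(\hat y^g)}$ we get $\Ex{n_j(\tilde y^f)}\le4\mu_j$
for all $f$. By Chernoff bounds, each of the inequalities
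\[
n_j(\hat y^g)\ge\mu_j/2-b/J
\qquad\text{and}\qquad
n_j(\tilde y^f)\le8\mu_j+b/J
\]
fails with probability at most $e^{-b/J}$.

Suppose that they hold for all $j$ and $f$, so that
$n_j(\tilde y^f)\le16n_j(\hat y^g)+17b/J$. Let $s$ be the size of the ideal
answer. If $|M|\le b$, this answer is $M$ and is optimal. Otherwise $s\ge b$,
and the optimum within $\HH(\tilde y^f)$ is at most $16s+17b\le33s$. A set
that is $q$-feasible in $\HH(y^f)$ splits into a part that is $q$-feasible in
$\HH(\tilde y^f)$ and a previously exposed part of size at most $s$. Hence
$\opt(M,q)\le34s$. By a union bound, the two runs differ with probability at
most $2Q^2Je^{-b/J}$.

\textbf{The welfare.} If the runs agree, the initial observation shows that
the allocation lies in $\HH_0$ or in $\HH(\hat y^g)$ for some call $g$. In the
first case the welfare is at most $bK^J\le u$.

In the second case, let $(M,q)$ be the $g$th query, and consider a winner $i$
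with positive value. Her type is at most $\hat y^g_i$. The winners whose type
lies in a lower class than $\hat y^g_i$ contribute at most
\[
\sum_jC_jK^{j-1}\;\le\;2uLJ/K\;\le\;2u\enspace.
\]
Any other such winner has a type $(j,r')$ and $\hat y^g_i=(j,r)$ with
$1\le r'\le r$. By the exposure rule, $y^g_i=q_i$. She was also still present
at call $g$. Accordingly, let $X_i=K^j$ if $i\in M$ is present at call $g$,
$y^g_i=q_i=(j,r)$, and her type is $(j,r')$ for some $r'\le r$. Otherwise let
$X_i=0$. The welfare is at most $2u+\sum_iX_i$.

We bound this sum in the ideal run. Fix $g$ and $y^1,\dots,y^{g-1}$. Up to call
$g$, the run is then a deterministic procedure that questions one bidder at a
time. Given its transcript, the types of the present bidders are therefore
independent. Each is conditioned only on having accepted her offers so far.
Let $\pi_i$ be the prior probability of this event. Since $y^g$ is independent
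of the types and the transcript, at call $g$ we have
\[
\Ex{X_i\mid\text{transcript}}
\;\le\;K^j\cdot\frac{2^{-r}}{4J}\cdot\frac{\varepsilon2^{r+1}K^{-j}}{\pi_i}
\;=\;\frac{2u}{n\pi_i}\enspace.
\]
Put $\eta=K^{-J}$ and $\delta=4\eta u/n$. As $\eta X_i\le1$ and $e^z\le1+2z$
on $[0,1]$,
\[
\Ex{e^{\eta\sum_iX_i}\;\middle|\;\text{transcript}}
\;\le\;\Phi:=\prod_{i\text{ present}}\left(1+\frac{\delta}{\pi_i}\right)
\enspace.
\]
The quantity $\Phi$ is a nonnegative supermartingale during the run. An offer
whose acceptance would change $\pi_i$ to $\pi'>0$ is accepted with probability
$\pi'/\pi_i$. The expected new factor of bidder $i$ is then
\[
\frac{\pi'}{\pi_i}\left(1+\frac\delta{\pi'}\right)+1-\frac{\pi'}{\pi_i}
\;=\;1+\frac\delta{\pi_i}\enspace.
\]
A dismissal or a certain refusal only lowers $\Phi$. Initially
$\Phi=(1+\delta)^n\le e^{4\eta u}$. By optional stopping and Markov's
inequality, the probability that call $g$ takes place and
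$\sum_iX_i\ge5u$ is at most $e^{-\eta u}\le e^{-b}$.

Altogether, the welfare of the real run exceeds $7u$ with probability at most
$2Q^2Je^{-b/J}+Qe^{-b}=o(n^{-2})$. It never exceeds $nK^J\le n^2$. So its
expectation is at most $8u$ for large $n$. By averaging, the same holds for a
randomized auction. Comparing with~\eqref{eq:opt}, we find a realization of the
types and of $y^1,\dots,y^Q$ on which its expected welfare is strictly less
than $25\cdot\OPT/(JL)$. Since $JL=\Theta(\log^2n/\log\log n)$ and
$D=J(L+1)$, the theorem follows.
\end{proof}

\end{document}
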